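# Bearing Feedback for an Octopus Arm: High-Gain Instability Beyond Reach and Global Reaching with Slow Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2022) steer a planar elastic arm with a muscle couple proportional to the sine of the target bearing. They show that a large gain brings the equilibrium near the target, and they assert local stability. We sharpen the first result, disprove the second, and prove a global theorem for a modified law.

For targets off the axis of the resting arm, we find the exact rate at which the static error vanishes. For targets beyond reach and not directly behind the base, the pointing equilibrium is linearly unstable at every sufficiently large gain, whatever the taper and damping. Without quadratic drag it is also nonlinearly unstable.

We then add a first-order activation lag and smooth the cut-off at the closest point. For every gain and every stationary target not on the resting arm, a long enough lag makes all finite-energy motions of the nonlinear rod converge exponentially to one equilibrium. For off-axis targets and large gains, this equilibrium is at least as close to the target as the original one.

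## I. Introduction

A soft arm can aim at a target by bending each cross section toward the direction sensed there. Wang, Halder, Gribkova, Gillette, Gazzola and Mehta [1] turned this idea into a feedback law for an octopus arm and used it to reproduce bend propagation. This paper asks whether the moving arm actually arrives at the target.

### A. Earlier work

**1) Reaching and stability.** Proposition 4.1 of [1] states that a large gain makes the equilibrium reach, or point toward, the target within any tolerance. It gives no rate. Proposition 4.2 of [1] asserts local asymptotic stability, by appeal to the muscle energy functions of [2]. The sequels [3], [4] add models of the nervous system and report stability properties for them. Their full texts were not available to us, and we make no claim about those models.

**2) Relaxing curvature.** In the plant tropism model of Bastien et al. [5], curvature relaxes toward a value set by the sensed orientation. Oliveri et al. [6] study steady shapes and their stability in a nonlinear extension. Our activation lag has this form. Here it drives an elastic rod with inertia, whose curvature differs from the commanded one.

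**3) Flutter.** Oscillatory instabilities are known for beams with boundary feedback [7] and for nonreciprocal filaments with inertia [8]. We prove that one occurs for the law of [1].

### B. Contributions

1) For off-axis targets and large gains, we determine the static error of [1]. It is exponentially small in the gain, except when the target is exactly one arm length away (Proposition 1).

2) We show that [1, Prop. 4.2] fails at large gain for targets beyond reach and not directly behind the base. For these targets, the lag needed to remove all unstable eigenvalues has exactly the order of the gain (Proposition 2).

3) With a long lag and a smoothed cut-off, we prove exponential convergence from every finite-energy state, for every target off the resting arm. Inertia and drag are retained. With the original cut-off, we obtain global convergence or approximate reaching for off-axis targets in front of the base at large gain (Proposition 3).

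Sections II and III describe the arm and the controller. Section IV states the results, which are proved in the appendices.

## II. Mathematical Model of the Arm

We use the inextensible, unshearable rod of [1], with arc length $s\in[0,L]$. Its frame is $\mathbf a=(\cos\theta,\sin\theta)$, $\mathbf b=(-\sin\theta,\cos\theta)$. Its centerline is $\mathbf r=\int_0^s\mathbf a$, and its curvature is $\kappa=\theta_s$. The *resting arm* is the segment $[0,L]\times\{0\}$. With contact force $\mathbf n$ and muscle couple $u$,

$$
\varrho A\,\mathbf r_{tt}=\mathbf n_s-\zeta\mathbf r_t+\mathbf f,\qquad
\varrho I\,\theta_{tt}=(EI\theta_s+u)_s+\mathbf n\cdot\mathbf b-\zeta\theta_t. \tag{1}
$$

The constants $\varrho,E,\zeta$ are positive, and $A,I\in C^1[0,L]$ are arbitrary positive profiles. The quadratic drag $\mathbf f$ of [1] is continuous in $(\theta,\mathbf r_t)$ and satisfies $\mathbf f\cdot\mathbf r_t\le0$ and $|\mathbf f|\le C|\mathbf r_t|^2$.

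The base is clamped, so $\theta(0)=0$. At the tip, $\mathbf n=0$ and $EI\theta_s+u=0$. The tip condition concerns the total couple, as it must for the equilibrium of [1] to satisfy it when the whole arm is active.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,L)$, and let $V=\{\eta\in H^1:\eta(0)=0\}$. Set

$$
B_\theta\eta=\int_0^s\mathbf b\,\eta,\qquad
\mathcal M_\theta=\varrho I+B_\theta^*\varrho AB_\theta,\qquad
\mathcal D_\theta=\zeta(1+B_\theta^*B_\theta).
$$

Then $\mathbf r_t=B_\theta\theta_t$. Testing (1) with $(B_\theta\eta,\eta)$, for $\eta\in V$, eliminates $\mathbf n$:

$$
\frac{d}{dt}\langle\mathcal M_\theta\theta_t,\eta\rangle
=-\langle EI\theta_s+u,\eta_s\rangle-\langle\mathcal D_\theta\theta_t,\eta\rangle
+\langle\mathbf f,B_\theta\eta\rangle+\langle\varrho A\mathbf r_t,(\partial_tB_\theta)\eta\rangle. \tag{2}
$$

## III. Sensorimotor Control

### A. Sensory model

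The target is stationary. Write $\boldsymbol\rho=\mathbf r^{\rm target}-\mathbf r=\rho(\cos\varphi,\sin\varphi)$. The bearing $\alpha=\varphi-\theta$ and the distance $\rho$ obey

$$
\rho_s=-\cos\alpha,\qquad \alpha_s=-\kappa+\rho^{-1}\sin\alpha. \tag{3}
$$

Their values at the base are $\rho_0>0$ and, after a reflection if necessary, $\alpha_0\in[0,\pi]$. At each time $\rho$ has finitely many zeros, and the value assigned to $\alpha$ there is immaterial.

### B. Feedback with an activation lag

For a gain $\mu>0$, a lag $\tau\ge0$ and a gate $\chi(s,t)\in[0,1]$, consider

$$
u=-EIk,\qquad \tau k_t+k=\mu\chi\sin\alpha. \tag{4}
$$

We use two gates.

The **sharp gate** equals $1$ before the first minimizer of $\rho(\cdot,t)$ and $0$ after the last one. Any measurable values in $[0,1]$ are allowed in between, which covers every rule for breaking ties. With $\tau=0$, this is the law of [1], where $\mu$ is called $\tilde\mu$.

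The **graded gate**, with parameter $\beta>0$, is

$$
\chi(s)=\Big(1-\beta\int_0^s(1-\mu\rho)_+(-\cos\alpha)_+\,d\sigma\Big)_+ . \tag{5}
$$

It closes where the arm is within $1/\mu$ of the target and heading away from it. It uses short-range distance sensing in place of a search for the closest point.

A *motion* is a solution of (2), (4) such that $(\theta,\theta_t,k)$ is locally bounded in time in $V\times L^2\times L^\infty$ and attains its initial value in that norm. For $\tau>0$, every state in this space starts a motion defined for all $t\ge0$ (Appendix I). Uniqueness of motions is not needed below.

## IV. Analysis

### A. Equilibrium analysis

Equilibria do not depend on $\tau$. They solve $\kappa=k=\mu\chi\sin\alpha$, so (3) gives

$$(\rho\sin\alpha)_s=-\mu\chi\cos\alpha\,(\rho\sin\alpha).$$

Thus $\rho$ stays positive if $0<\alpha_0<\pi$, and the arm is straight otherwise. In particular, a target directly behind the base must be excluded from [1, Prop. 4.1].

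If the target is off the resting arm, the graded gate has exactly one equilibrium. Indeed, $\mathbf r$, $\theta$ and the integral in (5) then solve a locally Lipschitz initial value problem in $s$.

The *active curve* is the solution of (3) on $s\ge0$ with $\kappa=\mu\sin\alpha$. For $0<\alpha_0<\pi$ and $\mu\rho_0>1$, define $d\in(0,1/\mu)$ and $\ell>0$ by

$$
d\,e^{-\mu d}=\rho_0e^{-\mu\rho_0}\sin\alpha_0,\qquad \ell=-2\ln\cos(\alpha_0/2). \tag{6}
$$

**Proposition 1.** *Let $0<\alpha_0<\pi$ and let $\mu$ be sufficiently large. The active curve has a first point $s^*$ at which $\rho=d$. Follow it up to $\bar s=\min(s^*,L)$ and continue straight. The result is an equilibrium for the sharp gate, with unique closest point $\bar s$. The equilibrium for the graded gate agrees with it on $[0,\bar s]$. As $\mu\to\infty$:*

*(i) If $\rho_0<L$, then $\bar s=\rho_0+(\ell+o(1))/\mu$ and*
$$\rho(\bar s)=d=(1+o(1))\,\rho_0\sin\alpha_0\,e^{-\mu\rho_0}.$$
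*No equilibrium for the sharp gate comes closer.*

*(ii) If $\rho_0=L$, then $\bar s=L$ and $\rho(L)=(\ell+o(1))/\mu$.*

*(iii) If $\rho_0>L$, then $\bar s=L$ and*
$$\tan\frac{\alpha(L)}2=\big(1+O(1/\mu)\big)\frac{\rho_0}{\rho_0-L}\tan\frac{\alpha_0}2\;e^{-\mu L}.$$

See Appendix II-A for the proof.

### B. Dynamic analysis: short lag

Let $\rho_0>L$ and $\alpha_0<\pi$. For large $\mu$, the active curve on $[0,L]$ is an equilibrium, which we call the *pointing equilibrium*. It is straight if $\alpha_0=0$. Its tip is the unique closest point, $\rho_s(L)<0$, and $\mu\rho>1$ everywhere. Both gates therefore equal $1$ for all uniformly nearby $\theta$, and the closed loop can be linearized.

**Proposition 2.** *Fix any arm as in Section II and a target with $\rho_0>L$ and $0\le\alpha_0<\pi$. There are $\mu_1,c_1,c_2>0$ such that, for $\mu\ge\mu_1$, the pointing equilibrium has the following properties.*

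*(i) If $0\le\tau\le c_1\mu$, the linearization has a nonreal eigenvalue with positive real part. For $\tau=0$, the number of such eigenvalues tends to infinity with $\mu$, and one of them has real part at least a constant times $\sqrt\mu$.*

*(ii) If $0\le\tau\le c_1\mu$ and $\mathbf f=0$, a nonconstant motion converges to the equilibrium as $t\to-\infty$. Hence the equilibrium is not Lyapunov stable.*

*(iii) If $\tau\ge c_2\mu$, the linearization has no eigenvalue with nonnegative real part.*

See Appendix II-B for the proof.

*Remark 1.* The case $\tau=0$ contradicts [1, Prop. 4.2]. The argument there treats $u$ as the gradient of an energy. However, $\alpha(s)$ depends on the curvature over all of $[0,s]$. The derivative of $\kappa\mapsto u$ is therefore a nonzero Volterra operator, which cannot be symmetric, so no such energy exists. We have not evaluated $\mu_1$, and the gains simulated in [1] may lie below it.

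### C. Dynamic analysis: long lag

**Proposition 3.** *Fix any arm as in Section II, with or without drag, and any $\mu>0$.*

*(i) Use the graded gate with any $\beta>0$. Let the target be off the resting arm, and let $(\theta^*,\kappa^*)$ be the equilibrium. There is $\tau_0$, independent of the initial state, such that for $\tau\ge\tau_0$ the equilibrium is Lyapunov stable and every motion satisfies*

$$
\|\theta-\theta^*\|_{H^1}+\|\theta_t\|+\|k-\kappa^*\|_\infty\le Ce^{-t/(4\tau)}. \tag{7}
$$

*The constant $C$ depends on the motion.*

*(ii) The same holds for the sharp gate, with the active curve as equilibrium, if that curve satisfies $\rho\cos\alpha>0$ on $[0,L]$. This is so for large $\mu$ when $0<\alpha_0<\pi/2$ and $\rho_0\ge L$.*

*(iii) Use the sharp gate, with $0<\alpha_0<\pi/2$, $\rho_0<L$ and $\mu$ large as in Proposition 1. For each $\epsilon>0$ there is $\tau_0$ such that, for $\tau\ge\tau_0$, every motion satisfies*
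$$\limsup_{t\to\infty}\,\min_s\rho(s,t)\le d+\epsilon.$$

See Appendix II-C for the proof.

*Remark 2 (dynamic reaching).* Let $\rho_0<L$ and $0<\alpha_0<\pi$, and let $\epsilon$ be small. By (6), the gain
$$\mu=\frac{\ln(\rho_0\sin\alpha_0/\epsilon)}{\rho_0-\epsilon}$$
gives $d=\epsilon$. With the graded gate and a long lag, the arm then converges exponentially to a shape within $\epsilon$ of the target, however coiled or fast it is initially.

*Remark 3.* The restriction $\alpha_0<\pi/2$ is necessary for global reaching with the sharp gate. Otherwise the base is the closest point of the resting arm, which is then an equilibrium for every $\mu$ and $\tau$.

## V. Conclusion and Future Work

For off-axis targets beyond reach, a large gain makes the law of [1] accurate at equilibrium but linearly unstable. A long activation lag with a graded gate keeps the static accuracy and makes the equilibrium globally attracting, for off-axis targets at any distance.

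Three questions remain open. Our bound on $\tau_0$ is very large, and we do not know whether a lag proportional to $\mu$ already gives global convergence. We have not decided the stability of the unlagged law for targets strictly within reach. For those targets, we prove only approximate reaching with the lagged sharp gate.

## Appendix I. Finite-Energy Motions

Existence for the uncontrolled elastica goes back to [9]. Here we need to accommodate a discontinuous feedback. Put $\varepsilon=\theta_s-k$ and

$$H=\tfrac12\langle\mathcal M_\theta\theta_t,\theta_t\rangle+\tfrac12\langle EI\varepsilon,\varepsilon\rangle.$$

**Lemma 1.** *Let $\tau>0$ and use either gate. Every initial state starts a motion on $[0,\infty)$. Along every motion, $H$ agrees almost everywhere with a locally Lipschitz function satisfying*

$$
H'=-\langle\mathcal D_\theta\theta_t,\theta_t\rangle+\langle\mathbf f,\mathbf r_t\rangle-\langle EI\varepsilon,k_t\rangle. \tag{A-1}
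$$

*Existence.* Restrict (2) to increasing finite-dimensional spaces $V_j$ whose union is dense in $V$. In $\sin\alpha$ and $\cos\alpha$, replace $\boldsymbol\rho/\rho$ by $\boldsymbol\rho/\sqrt{\rho^2+j^{-2}}$. Replace the sharp gate by $\int_s^Le^{-j\rho}\big/\int_0^Le^{-j\rho}$.

This gives a locally Lipschitz ordinary differential equation in $V_j^2\times L^\infty$, whose solutions satisfy (A-1). By (4), $k_j$ and $\partial_tk_j$ are uniformly bounded. Hence $\sqrt{H_j(t)}\le\sqrt{H_j(0)}+Ct$, and the solutions are global.

Along a subsequence, $\theta_j\to\theta$ locally uniformly, while $k_j$ and $\chi_j$ converge weak-\*. The regularized sines and cosines converge almost everywhere. For the graded gate, the limit of $\chi_j$ is (5). For the sharp gate, the normalized weights $e^{-j\rho}$ concentrate on the minimizers of the limiting $\rho$, so the limit is admissible. Thus (4) holds.

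For each $\eta\in\bigcup V_j$, (2) makes $\langle\mathcal M_{\theta_j}\partial_t\theta_j,\eta\rangle$ locally equi-Lipschitz in $t$. Also $\mathcal M_{\theta_j}\to\mathcal M_\theta$ in norm. So, for each $t$, $\partial_t\theta_j$ converges weakly in $L^2$. It follows that $\partial_t\mathbf r_j$ and $(\partial_tB_{\theta_j})\eta$ converge uniformly in $s$, and every term of (2) passes to the limit.

Every bounded solution is weakly continuous in time. The energy bound gives $\limsup_{t\downarrow0}H(t)\le H(0)$, so the initial state is attained in norm.

*Energy identity.* Let $Q_\delta$ be an even mollifier in time and let $\phi\in C_c^\infty(0,\infty)$. Test (2) with $\eta=Q_\delta(\phi Q_\delta\theta_t)$. The inertial terms are

$$-\int\big[\langle\varrho I\theta_t,\eta_t\rangle+\langle\varrho A\mathbf r_t,\partial_t(B_\theta\eta)\rangle\big]dt.$$

The map $t\mapsto B_\theta$ is locally Lipschitz in operator norm. By Friedrichs' commutator lemma, $[B_\theta,Q_\delta]:L^2_tL^2_s\to H^1_tL^2_s$ is uniformly bounded and tends strongly to zero, locally in time. We may therefore replace $B_\theta\eta$ by $Q_\delta(\phi Q_\delta\mathbf r_t)$.

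The inertial terms then tend to $-\frac12\int\phi'\langle\mathcal M_\theta\theta_t,\theta_t\rangle\,dt$. In the elastic term, use $\theta_{st}=\varepsilon_t+k_t$. Letting $\delta\to0$ gives (A-1). ∎

By weak continuity, norm bounds proved below for almost every $t$ hold for every $t$.

## Appendix II. Proofs

### A. Proof of Proposition 1

*Step 1: Two identities.* Put $t_0=\tan(\alpha_0/2)$. Differentiation along the active curve verifies

$$
\rho e^{-\mu\rho}\sin\alpha=de^{-\mu d},\qquad
\tan\frac\alpha2=t_0\exp\Big(-\mu s+\int_0^s\frac{d\sigma}{\rho}\Big). \tag{A-2}
$$

The first identity is Clairaut's relation for the metric $e^{-\mu\rho}|d\mathbf r|$. It keeps $\alpha\in(0,\pi)$ and $\rho\ge d$, so the curve exists for all $s$.

The first closest point of any sharp-gate equilibrium lies on this curve, which proves the lower bound in (i). Since $\mu d<1$, (6) gives $d\le e\rho_0e^{-\mu\rho_0}$. Thus $\mu d\to0$, which gives the asymptotic formula for $d$.

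From $\rho\ge\rho_0-s$ we also obtain

$$
\tan\frac\alpha2\le t_0\frac{\rho_0}{\rho_0-s}e^{-\mu s}\qquad(s<\rho_0). \tag{A-3}
$$

*Step 2: The turn at the base.* Let $s_1=\rho_0-\mu^{-2}$. By (A-3), $\tan(\alpha/2)$ is at most $2t_0e^{-\mu s}$ on $[0,\rho_0/2]$ and is exponentially small on $[\rho_0/2,s_1]$. At $s=x/\mu$ it tends to $t_0e^{-x}$. Dominated convergence yields

$$
\mu\int_0^{s_1}(1-\cos\alpha)\,ds\to\int_0^\infty\frac{2t_0^2e^{-2x}}{1+t_0^2e^{-2x}}\,dx=\ell .
$$

Hence $\rho=\rho_0-s+O(1/\mu)$ on $[0,s_1]$, and $\rho(s_1)=(\ell+o(1))/\mu$.

*Step 3: The closest approach.* After $s_1$, and while $\cos\alpha>0$, the product $\mu\rho$ is bounded. By (A-2),

$$(\rho\cos\alpha)_s=-1+\mu\rho\sin^2\alpha=-1+o(1).$$

So the next zero of $\cos\alpha$ is at $s^*=\rho_0+(\ell+o(1))/\mu$. There $\rho e^{-\mu\rho}=de^{-\mu d}$. The larger root of this equation is at least $\rho_0$, so $\rho(s^*)=d$.

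On $[0,\rho_0/2]$ the bearing decreases, and on $[\rho_0/2,s^*)$ we have $\cos\alpha>0$. Thus $\rho$ may increase initially, and it then decreases strictly up to $s^*$. Moreover $\rho(\bar s)<\rho_0$, and a straight continuation from $s^*$ moves away from the target. Hence $\bar s$ is the unique closest point.

Wherever $\cos\alpha<0$ on $[0,s^*]$, we have $\rho\ge\rho_0>1/\mu$. So the graded gate also equals $1$ on $[0,\bar s]$.

Part (i) is now proved. Part (ii) follows from $|\rho(\rho_0)-\rho(s_1)|\le\mu^{-2}$. For (iii), insert $\rho=\rho_0-s+O(1/\mu)$ into (A-2). ∎

### B. Proof of Proposition 2

Except in Step 5, constants do not depend on $\mu$ or $\tau$.

*Step 1: Linearization.* Stars denote equilibrium values, and $\mathcal M,\mathcal D$ are evaluated at $\theta^*$. Define

$$
\omega=\cos\alpha^*,\qquad JF=\int_s^LF,\qquad
\Phi\eta=\frac1{\rho^*(s)}\int_0^s\cos\big(\varphi^*(s)-\theta^*(\sigma)\big)\eta(\sigma)\,d\sigma .
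$$

A variation $\eta$ of $\theta$ changes $\sin\alpha$ by $-\omega(\eta+\Phi\eta)$. The last two terms of (2) are quadratic. Thus $\lambda$ with $\operatorname{Re}\lambda\ge0$ is an eigenvalue exactly when some nonzero $\eta\in V$ solves

$$
\eta'+m\omega(\eta+\Phi\eta)=-(EI)^{-1}J(\lambda^2\mathcal M+\lambda\mathcal D)\eta,
\qquad m=\frac{\mu}{1+\tau\lambda}. \tag{A-4}
$$

Note that $\operatorname{Re}m\ge0$ and $|m|\le\mu$. From (A-3) and $\varphi_s=\rho^{-1}\sin\alpha$,

$$
|\alpha^*|\le Ce^{-\mu s},\qquad \varphi^*=\alpha_0+O(1/\mu),\qquad \rho^*=\rho_0-s+O(1/\mu). \tag{A-5}
$$

Put $q=1/(\rho_0-s)$ and $w=\int_0^s\eta$. As $\mu\to\infty$, the integral kernels converge in $L^2$. So $\omega\Phi\to\Phi_\infty$ and $\mathcal M\to\mathcal M_\infty$ in operator norm, where

$$\Phi_\infty\eta=qw,\qquad \mathcal M_\infty\eta=\varrho I\eta+J(\varrho Aw).$$

*Step 2: A limit problem.* We claim that

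$$T(\Lambda)=1+\Phi_\infty+\Lambda(EI)^{-1}J\mathcal M_\infty$$

fails to be invertible on a discrete set containing infinitely many $\Lambda$ with $\operatorname{Im}\Lambda>0$. As $T-1$ is compact, it suffices to study its kernel.

Set $N=J(\varrho Aw)$, $\xi=\varrho I\eta+N$ and $\nu=\varrho\Lambda/E$. The equation $T\eta=0$ says that $y=EI(\eta+qw)$ satisfies $y'=\Lambda\xi$ and $y(L)=0$. Also $\xi=\varrho y/E-\varrho Iqw+N$. In the variable $x=L-s$, this becomes

$$
\dot w=\frac{N-\xi}{\varrho I},\qquad \dot N=\varrho Aw,\qquad
\dot\xi=-\nu\xi+a_1w+a_2N+a_3\xi, \tag{A-6}
$$

with real continuous coefficients $a_i$ independent of $\nu$. Up to a scalar factor, the data at $x=0$ are $(w,N,\xi)=(1,0,\xi_0)$, where $\xi_0=-(\varrho Iq)|_{s=L}<0$.

Let $\Delta(\nu)$ be the value of $w$ at $x=L$. The kernel is nontrivial exactly when $\Delta(\nu)=0$. The function $\Delta$ is entire and real on the real axis, and Gronwall's inequality gives $|\Delta|\le Ce^{C|\nu|}$.

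As $\nu\to+\infty$, the solution of (A-6) stays bounded and $\xi=O(e^{-\nu x}+1/\nu)$. So $(w,N)$ tends to the solution of $\dot w=N/(\varrho I)$, $\dot N=\varrho Aw$ with data $(1,0)$. Hence $\Delta$ has a finite positive limit.

As $\nu\to-\infty$, put $(\hat w,\hat N,\hat\xi)=e^{\nu x}(w,N,\xi)$. This vector is bounded, and variation of constants gives

$$\hat w=e^{\nu x}+O(1/|\nu|),\qquad \hat N=O(1/|\nu|),\qquad \hat\xi=\xi_0e^{\int_0^xa_3}+O(1/|\nu|).$$

Substituting once more into the equation for $\hat w$,

$$|\nu|e^{\nu L}\Delta(\nu)\to-\frac{\xi_0\,e^{\int_0^La_3}}{\varrho I|_{s=0}}>0 .$$

Thus $\Delta\to+\infty$. The two limits show that $\Delta$ has finitely many real zeros.

If it had finitely many zeros in all, Hadamard's factorization would give $\Delta=p(\nu)e^{a\nu}$ with $p$ a polynomial. The limit at $+\infty$ would force $p$ to be constant and $\operatorname{Re}a=0$. This contradicts the limit at $-\infty$. Nonreal zeros come in conjugate pairs, so the claim follows.

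*Step 3: Scaling.* Take any sequence with $\mu\to\infty$ and $\tau/\mu\to0$. Define $R>0$ by $R^2(1+\tau R)=\mu$, so that $R\to\infty$. Along a subsequence, $\vartheta=\tau R/(1+\tau R)$ tends to some $\vartheta_0\in[0,1]$.

Let $\lambda=Rz$, with $z$ in a compact subset of $\operatorname{Re}z>0$. Then $m=R^2/(1-\vartheta+\vartheta z)$. Uniformly in $z$,

$$
|m|\to\infty,\qquad \operatorname{Re}m\ge c|m|,\qquad \frac\lambda m\to0,\qquad
\frac{\lambda^2}m\to\Lambda(z):=z^2(1-\vartheta_0+\vartheta_0z).
$$

Let $SF$ be the solution of $\eta'+m\omega\eta=mF$ with $\eta(0)=0$. By (A-5), $|m|\int_0^L(1-\omega)\le C$. The kernel of $S$ is therefore bounded by $C|m|e^{-(s-\sigma)\operatorname{Re}m}$, and $\|S\|\le C$. For $F\in C_c^\infty(0,L)$,

$$SF-F=S\big((1-\omega)F-F'/m\big)\to0 .$$

So $S\to1$ strongly, uniformly in $z$. Equation (A-4) reads $T_\mu(z)\eta=0$, where

$$T_\mu(z)=1+S\big[\omega\Phi+m^{-1}(EI)^{-1}J(\lambda^2\mathcal M+\lambda\mathcal D)\big].$$

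The bracket is compact and converges in norm. Hence $T_\mu(z)\to T(\Lambda(z))$ in norm, locally uniformly in $z$.

*Step 4: Proof of (i).* The polynomial $\Lambda(z)$ maps the boundary of the first quadrant into $\{\operatorname{Im}\Lambda\le0\}$. It is open and proper, and it sends points just above the positive real axis into the upper half-plane. So the image of the open quadrant contains the whole upper half-plane.

Choose $z_0$ in that quadrant with $T(\Lambda(z_0))$ not invertible. Choose a small closed disc about $z_0$, inside the quadrant, on whose boundary $T(\Lambda(z))$ is invertible.

Suppose $T_\mu$ were invertible throughout the disc along a subsequence. The maximum principle would bound $T_\mu(z_0)^{-1}$ uniformly, making $T(\Lambda(z_0))$ invertible. So there is eventually an eigenvalue $Rz$ with $z$ in the disc. As the sequence was arbitrary, $\mu_1$ and $c_1$ exist.

When $\tau=0$, we have $R=\sqrt\mu$. Each value $\Lambda$ from Step 2 then produces an eigenvalue $(1+o(1))\sqrt{\mu\Lambda}$. This proves (i).

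*Step 5: Proof of (ii).* We use Lyapunov's method of exponential series. Fix $\mu$ and $\tau$. Write (A-4), with spectral parameter $z$, as $P(z)\eta=0$, where $P(z):V\to V'$ is given by

$$
\langle P(z)\eta,\tilde\eta\rangle=\langle(z^2\mathcal M+z\mathcal D)\eta,\tilde\eta\rangle
+\big\langle EI\big(\eta'+m\omega(\eta+\Phi\eta)\big),\tilde\eta'\big\rangle .
$$

Let $\Sigma=\{|\arg z|\le\gamma_0\}$, with $\gamma_0<\pi/2$, contain an eigenvalue from (i). Put $\|\eta\|_z=\|\eta'\|+|z|\|\eta\|$. The feedback term in $\langle P(z)\eta,\eta\rangle$ is $O(\|\eta\|_z^2/|z|)$. So, for large $z\in\Sigma$,

$$\operatorname{Re}\big(\bar z|z|^{-1}\langle P(z)\eta,\eta\rangle\big)\ge c\|\eta\|_z^2 .$$

By the Lax–Milgram and analytic Fredholm theorems, the eigenvalues in $\Sigma$ are bounded and have no accumulation point with positive real part. Choose one, $\lambda$, of largest real part, with eigenfunction $\eta_1$. Take $\eta_1$ real if $\lambda$ is real.

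For integers $j,l\ge0$ with $j+l\ge2$, the number $z_{jl}=j\lambda+l\bar\lambda$ lies in $\Sigma$ and is not an eigenvalue. Only finitely many of these numbers lie in any bounded set. Uniformly over them, therefore,

$$
\langle P(z)\eta,\tilde\eta\rangle=\langle zF_0,\tilde\eta\rangle+\langle F_1,\tilde\eta'\rangle\ \text{ for all }\tilde\eta\in V
\quad\Longrightarrow\quad\|\eta\|_z\le C(\|F_0\|+\|F_1\|). \tag{A-7}
$$

Let $X$ be the Banach space of formal series $\eta=\sum_{j+l\ge1}\eta_{jl}e^{z_{jl}t}$ with $\eta_{lj}=\bar\eta_{jl}\in V$, normed by $\sum\|\eta_{jl}\|_{z_{jl}}$. Series with summable coefficients in $C[0,L]$ form a Banach algebra $\mathcal A$. Those with summable coefficients in $L^2$ form an $\mathcal A$-module $\mathcal A_2$. If $\eta\in X$, then $\eta\in\mathcal A$ and $\eta_t\in\mathcal A_2$.

Insert $\theta=\theta^*+\eta$ into (2), (4), with $\chi=1$ and $\mathbf f=0$. Solve (4) by dividing coefficients by $1+\tau z_{jl}$, which has modulus at least $1$. The nonlinear remainders are:

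- the time derivative of $(\mathcal M_\theta-\mathcal M)\eta_t$;
- the terms $(\mathcal D_\theta-\mathcal D)\eta_t$ and $\eta_t\,\mathbf a\cdot J(\varrho AB_\theta\eta_t)$;
- the filtered Taylor remainder of $\sin\alpha$, which is paired with $\tilde\eta'$.

Since $\rho^*>0$, the functions $\mathbf a$, $\mathbf b$ and $\sin\alpha$ are analytic in $\eta\in\mathcal A$ near zero. So the remainders have the form in (A-7), with $F_0,F_1\in\mathcal A_2$ analytic and at least quadratic in $\eta\in X$. They contain only indices with $j+l\ge2$.

Inverting $P$ coefficientwise gives an analytic map $\mathcal N$ near zero in $X$, with $\mathcal N(0)=0$ and $D\mathcal N(0)=0$. For small $\epsilon>0$, the contraction principle solves

$$\eta=2\epsilon\operatorname{Re}(e^{\lambda t}\eta_1)+\mathcal N(\eta).$$

The series converges for $t\le0$ and is small enough that $\chi=1$. It defines a motion with $\eta=2\epsilon\operatorname{Re}(e^{\lambda t}\eta_1)+O(e^{2t\operatorname{Re}\lambda})$ as $t\to-\infty$. This proves (ii).

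*Step 6: Proof of (iii).* We first show that, for $\eta\in V$, $\operatorname{Re}m\ge0$ and $|m|\le\mu$,

$$
\eta'+m\omega(\eta+\Phi\eta)=F\quad\Longrightarrow\quad\|\eta\|_\infty\le C\|F\|_{L^1}. \tag{A-8}
$$

Suppose first that $\omega=1$ and $\Phi=\Phi_\infty$. Since $q'=q^2$, the function $Y=\eta+qw$ solves $Y'+(m-q)Y=F$ with $Y(0)=0$. So $|Y(s)|\le C\int_0^s|F|$. Solving $w'+qw=Y$ gives the same bound for $\eta$.

By (A-5), the actual coefficients add to $F$ a term bounded by $C(1+\mu e^{-\mu s})\max_{[0,s]}|\eta|$. The prefactor has bounded integral, so Gronwall's inequality gives (A-8).

By (A-4) and (A-8), there is a fixed $\delta>0$ such that no eigenvalue has $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le\delta$.

If $\operatorname{Re}\lambda\ge0$ and $|\lambda|\ge\delta$, then $|m|\le\mu/(\tau\delta)$. An eigenfunction satisfies

$$\lambda^2\langle\mathcal M\eta,\eta\rangle+\lambda\langle\mathcal D\eta,\eta\rangle+\langle EI\eta',\eta'\rangle=O(|m|\,\|\eta\|\,\|\eta'\|).$$

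Multiplying by $\bar\lambda$ and taking real parts gives $|\lambda|\|\eta\|\le C|m|\|\eta'\|$. Substituting back gives $\|\eta'\|^2\le C_\delta|m|^2\|\eta'\|^2$. Hence $\eta=0$ once $\tau/\mu$ is large. ∎

### C. Proof of Proposition 3

*Step 1: The rod follows a slowly varying command.* In this step, constants depend only on the arm. We use a perturbed energy as in [10], with a nonlinear weight to absorb the cubic terms.

Let $\psi=\int_0^s\varepsilon$ and $G=\langle\mathcal M_\theta\theta_t,\psi\rangle$. Locally in time, the first factor of $G$ is bounded in $L^2$ with derivative bounded in $V'$. The second is bounded in $V$, and $\psi_t=\theta_t-\int_0^sk_t$ is bounded in $L^2$. So the product rule applies.

We have $\|\psi\|_\infty\le C\|\varepsilon\|$ and $\|\mathbf r_t\|_\infty\le C\|\theta_t\|$. With $\eta=\psi$, each of the last two terms of (2) is at most $C\|\varepsilon\|\|\theta_t\|^2$. Young's inequality and Lemma 1 give

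$$
\begin{aligned}
G'&\le-\tfrac12\langle EI\varepsilon,\varepsilon\rangle+C\sqrt{1+H}\,\|\theta_t\|^2+C\sqrt H\,\|k_t\|_\infty,\\
H'&\le-\zeta\|\theta_t\|^2+C\sqrt H\,\|k_t\|_\infty .
\end{aligned}
$$

Set
$$W=\tfrac23\big((1+H)^{3/2}-1\big)+\epsilon_0G.$$
Since $|G|\le CH$, a small fixed $\epsilon_0>0$ makes $W$ comparable to $H\sqrt{1+H}$ and gives

$$W'\le-cH+C\sqrt{H(1+H)}\,\|k_t\|_\infty .$$

By (4), every motion eventually has $\|k\|_\infty\le2\mu$, and then $\|k_t\|_\infty\le3\mu/\tau$. On $\{W\ge1\}$, the energy is bounded below and $\sqrt{H(1+H)}\le CH$. So $W'\le-c'<0$ there, provided $\tau/\mu$ exceeds a fixed constant.

Every motion therefore enters, and stays in, the set
$$\mathcal U=\{W\le1,\ \|k\|_\infty\le2\mu\}.$$
On $\mathcal U$, $W$ is comparable to $H$. Put $h=\sqrt W$. There are constants $\gamma,C_0>0$ such that

$$
h'\le-\gamma h+C_0\|k_t\|_\infty,\qquad \|\psi\|_\infty+\|\varepsilon\|+\|\theta_t\|\le C_0h. \tag{A-9}
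$$

The first inequality holds in the sense of distributions, by passing to the limit from $\sqrt{W+\delta}$.

*Step 2: The command error at $s$ is controlled by the shape on $[0,s]$.* Let $v=\mu\chi\sin\alpha$ and $D(s)=\max_{[0,s]}|\theta-\theta^*|$. In cases (i) and (ii), we claim there is $K>0$ such that, for every configuration,

$$
|v(s)-\kappa^*(s)|\le KD(s)\quad\text{for almost every }s. \tag{A-10}
$$

We have $|\mathbf r-\mathbf r^*|\le LD$ and

$$\Big|\frac{\boldsymbol\rho}{\rho}-\frac{\boldsymbol\rho^*}{\rho^*}\Big|\le\frac{2LD}{\min\rho^*}.$$

Only the equilibrium distance, which is positive, appears in the denominator. So $\rho$, $\sin\alpha$ and $\cos\alpha$ differ from their equilibrium values by at most $CD(s)$. By (5), the same holds for the graded gate.

For the sharp gate, $\chi^*=1$ and $\boldsymbol\rho^*\cdot\mathbf a^*\ge c_0>0$. If $\chi(s)<1$ at some $s<L$, then $\rho$ has a minimizer $\sigma\le s$, at which $\boldsymbol\rho\cdot\mathbf a\le0$. It follows that

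$$c_0\le|\boldsymbol\rho\cdot\mathbf a-\boldsymbol\rho^*\cdot\mathbf a^*|(\sigma)\le CD(s).$$

Hence $1-\chi(s)\le CD(s)/c_0$. This proves (A-10).

*Step 3: Proof of (i) and (ii).* We measure the error in $k$ with Bielecki's weighted norm,

$$x(t)=\operatorname*{ess\,sup}_s\,e^{-2Ks}|k-\kappa^*|.$$

Since $\theta-\theta^*=\psi+\int_0^s(k-\kappa^*)$, we have $D(s)\le C_0h+xe^{2Ks}/(2K)$ on $\mathcal U$. By (A-10), the weighted norm of $v-\kappa^*$ is at most $x/2+KC_0h$. Equation (4) now gives

$$
\tau x'\le-\tfrac12x+KC_0h,\qquad
\tau\|k_t\|_\infty\le e^{2KL}\big(\tfrac32x+KC_0h\big). \tag{A-11}
$$

Let $a=e^{-2KL}/(6C_0)$ and $Z=x+ah$. Combining (A-9) and (A-11),

$$Z'\le-\frac{x}{4\tau}-\Big(a\gamma-\frac{7KC_0}{6\tau}\Big)h\le-\frac{Z}{4\tau},$$

provided $\gamma\tau\ge\frac14+7KC_0^2e^{2KL}$. This condition and the one in Step 1 define $\tau_0$. Neither involves the initial state.

On $\mathcal U$, $Z$ is comparable to the left side of (7), because $\theta_s-\kappa^*=\varepsilon+(k-\kappa^*)$. Every motion enters $\mathcal U$, which proves (7). The set $\mathcal U$ is also an invariant neighborhood of the equilibrium, so the decay of $Z$ gives Lyapunov stability.

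The last sentence of (ii) follows from Appendix II-A. For those targets, $s^*>L$ and $\cos\alpha>0$ on $[0,s^*)$.

*Step 4: Proof of (iii).* Choose $s'<s^*$ at which the active curve has $\rho(s')\le d+\epsilon/2$. On $[0,s']$ that curve satisfies $\rho\cos\alpha>0$. So Step 2 applies on this interval, with the active curve as $\theta^*$.

Define $x$ by the supremum over $[0,s']$. The first inequality of (A-11) still holds. By (A-9) and $\|k_t\|_\infty\le3\mu/\tau$,

$$\limsup_{t\to\infty}h\le\frac{3\mu C_0}{\gamma\tau},\qquad \limsup_{t\to\infty}x\le2KC_0\limsup_{t\to\infty}h .$$

Therefore $\limsup_{t\to\infty}|\mathbf r(s',t)-\mathbf r^*(s')|\le C/\tau$, with $C$ independent of $\tau$ and of the motion. Taking $\tau$ large as in Step 1 and at least $2C/\epsilon$ completes the proof. ∎
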